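# A Second Certificate: A Baillon–Haddad Theorem for Games and the Geometry of Timescale Cones

Claude

*Autonomous unpublished manuscript*

## Abstract

A game is certified monotone by exhibiting one vector of player weights. The Small-Gain Nash analysis of Sharma produces a whole "timescale band" of such vectors and then uses one of them. We ask what the others prove.

If each weight can be moved by a factor $(1+q)/(1-q)$, the pseudo-gradient is cocoercive with constant $q^2$ relative to the players' own smoothness constants $\ell_i$. Gradient play then converges with steps $\eta_i<2q^2/\ell_i$, and equilibria are interchangeable. No strong monotonicity or coupling bound is needed, and $q^2$ is the best constant valid for all numbers of players.

Two weight vectors already force cocoercivity, provided their coordinatewise ratios are distinct. The exact constant for each player is the square of a Blaschke product. Finally, we determine which cones with bounded ratios occur as the set of all valid weights. Convexity of the cone and of its reciprocal characterizes them if and only if there are at most three players.

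## 1 Introduction

Gradient descent on an $\ell$-smooth convex function tolerates any step below $2/\ell$. One explanation is the Baillon–Haddad theorem [3]: the gradient is cocoercive. Monotone games have no such theorem, since gradient play diverges on a bilinear zero-sum game for every step size. The usual remedy assumes a strong monotonicity margin $\alpha$ and a joint Lipschitz constant $\beta$, and takes steps below $2\alpha/\beta^2$.

Sharma [1] obtains such a margin from a small-gain condition, after weighting the players as in Rosen [2]. The valid weights form an interval of ratios for two players and a convex cone in general. The convergence guarantee uses a single point of this cone.

In the bilinear example the cone is a single ray. This suggests our question: *what follows when a game is monotone for more than one choice of weights?*

**Contributions.**

- We prove a Baillon–Haddad theorem for nonlinear general-sum games, in which the width of the band replaces the existence of a potential. The constant is sharp, and so is the resulting step-size rule (Theorem 3.1, Corollary 3.2, Proposition 3.3).
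- We show that any band of positive width makes Nash equilibria interchangeable (Theorem 3.4).
- We show that two certificates suffice, and compute the exact constant for each player. The guarantee is uniform in the number of players exactly when the square roots of the weight ratios satisfy Carleson's interpolation condition (Theorem 4.1).
- We characterize the weight cones with bounded ratios, and show that their geometry changes between three and four players (Theorems 6.1 and 6.2).

Proofs are collected in Appendix A.

## 2 Preliminaries

### 2.1 Games and gradient play

There are $N\ge2$ players. Player $i$ minimizes $f_i$ over a closed convex set $\mathcal X_i\subseteq\mathbb R^{d_i}$, and $\mathcal X=\prod_i\mathcal X_i$. After passing to affine hulls, we assume that $\mathcal X$ has nonempty interior.

The pseudo-gradient $F=(\nabla_{x_i}f_i)_i$ is $C^1$ near $\mathcal X$. Its Jacobian $J$ has symmetric diagonal blocks. Whenever the symbols $\mu_i\ge0$ and $\ell_i>0$ appear, we assume
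$$\mu_iI\preceq J_{ii}(x)\preceq\ell_iI\qquad(x\in\mathcal X).$$
No bound is imposed on the off-diagonal blocks. *Gradient play* is the iteration
$$x_i^{k+1}=\Pi_{\mathcal X_i}\big(x_i^k-\eta_iF_i(x^k)\big).$$

### 2.2 Weight cones and band radius

Write $\langle u,v\rangle_w=\sum_iw_i\langle u_i,v_i\rangle$.

**Definition 2.1.** A vector $w\in\mathbb R^N_{++}$ is a *certificate* if $\langle F(x)-F(y),x-y\rangle_w\ge0$ on $\mathcal X$. Equivalently, $\langle J(x)u,u\rangle_w\ge0$ for all $x\in\mathcal X$ and all $u$. The certificates form the *weight cone* $\mathcal W$, which is convex and closed in $\mathbb R^N_{++}$.

The game has *band radius* $q\in(0,1)$ at $w$ if
$$(w_i\theta_i)_i\in\mathcal W\qquad\text{whenever}\qquad\frac{1-q}{1+q}\le\theta_i\le\frac{1+q}{1-q}\quad\text{for all }i.$$

**Remark 2.1 (Invariance).** Having radius $q$ at $w$ is preserved by sums of games, by adding private convex costs, and by linear substitutions in each player's variables. It therefore puts no limit on the condition number.

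**Remark 2.2 (Small-gain games).** With Euclidean blocks, the weights certified in [1] form an open subset of $\mathcal W$. So every small-gain game has positive radius. For two players with couplings $L_{12},L_{21}>0$, put $\sigma=\sqrt{L_{12}L_{21}/(\mu_1\mu_2)}<1$. The endpoints of the band in [1] are proportional to $(1\pm\sqrt{1-\sigma^2})^2$, which gives
$$q^2=\frac{1-\sigma}{1+\sigma}.$$

## 3 Cocoercivity from a Band

### 3.1 The main inequality

**Theorem 3.1 (Baillon–Haddad for games).** *If the game has band radius $q$ at $w$, then for all $x,y\in\mathcal X$,*
$$\langle F(x)-F(y),x-y\rangle_w\ \ge\ q^2\sum_i\frac{w_i}{\ell_i}\|F_i(x)-F_i(y)\|^2,\tag{1}$$
$$\langle F(x)-F(y),x-y\rangle_w\ \ge\ q^2\sum_iw_i\mu_i\|x_i-y_i\|^2.\tag{2}$$

The proof writes the Jacobian as an average over random sign changes of the players. Symmetry of the own Hessians is what makes this possible.

**Corollary 3.2 (Private step sizes).** *Suppose the game has band radius $q$ and has an equilibrium. If $0<\eta_i<2q^2/\ell_i$ for every $i$, gradient play converges to an equilibrium.*

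*If $\eta_i=q^2/\ell_i$ and $\kappa=\max_i\ell_i/\mu_i<\infty$, each step multiplies $\sum_iw_i\ell_i\|x_i-x_i^*\|^2$ by at most $1-q^4/\kappa$.*

A player needs to know only $q$ and its own smoothness constant. The weights do not enter the update.

**Proposition 3.3 (Sharpness).** *For each $q$, the constant $q^2$ in (1) and (2), and the threshold $2q^2$ in Corollary 3.2, cannot be replaced by larger numbers independent of $N$.*

The extremal example for (1) is a Cournot oligopoly with many firms.

### 3.2 Structure of equilibria

**Theorem 3.4 (Interchangeability).** *If the game has positive band radius, its set of Nash equilibria is a product of convex sets, one for each player.*

This is Nash's interchangeability property [4], familiar from zero-sum games. One certificate does not imply it, even with a convex potential: take $f_1=f_2=(x_1+x_2)^2$.

## 4 Two Certificates Suffice

The box in Definition 2.1 has $2^N$ vertices. It turns out that two monotonicity tests are enough to produce such a box. Given $w^+,w^-\in\mathcal W$, put
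$$w_i=\sqrt{w_i^+w_i^-},\qquad\rho_i=\sqrt{w_i^+/w_i^-},\qquad b_j=\prod_{i\ne j}\frac{|\rho_j-\rho_i|}{\rho_j+\rho_i},\qquad b=\min_jb_j.$$

**Theorem 4.1 (Two certificates).**

*(a) If $b>0$, the game has band radius $c_0\,b/\log(e/b)$ at $w$, where $c_0>0$ is an absolute constant.*

*(b) If $b>0$, then for every player $j$ and all $x,y\in\mathcal X$,*
$$\langle F(x)-F(y),x-y\rangle_w\ \ge\ b_j^2\,\frac{w_j}{\ell_j}\|F_j(x)-F_j(y)\|^2.\tag{3}$$
*For every such $w^\pm$ and $j$, some quadratic game with these certificates attains equality with both sides positive. In particular, no radius larger than $b$ can be guaranteed at $w$.*

*(c) If $b=0$, some bilinear game has both certificates, and gradient play on it diverges from almost every starting point for all positive step sizes.*

**Corollary 4.2.** *A game with $\mathcal W\neq\emptyset$ has positive band radius if and only if no ratio $w_i/w_j$ with $i\ne j$ is constant on $\mathcal W$.*

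**Remark 4.1 (Many players).** If the sorted $\rho_i$ grow by at least a factor $\lambda>1$ at each step, then
$$b\ge\prod_{k\ge1}\Big(\frac{\lambda^k-1}{\lambda^k+1}\Big)^2>0$$
for every $N$. If all $\rho_i$ lie in $[1,\Lambda]$, then $b\le\big(\frac{\Lambda-1}{\Lambda+1}\big)^{N-1}$. So certificates of bounded spread give a guarantee that is exponentially weak in $N$, and (b) shows that this loss is real.

## 5 Canonical Examples

**A small-gain game.** The quadratic example of [1] has $\sigma^2=1/2$ and $\ell_i=1$. Corollary 3.2 allows steps below $6-4\sqrt2\approx0.34$, against $2\alpha/\beta^2\approx0.20$.

Now give each player an uncoupled direction of curvature $\ell\gg1$. The band does not change. Our bound becomes $0.34/\ell$, while $2\alpha/\beta^2$ is of order $\ell^{-2}$.

For small-gain games, steps of order $1/\ell$ also follow from classical block maximum-norm estimates [5]. The next example has no small-gain margin.

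**A routing game.** Two players send flows $x_{ie}\ge0$ through a network and pay
$$f_i=\sum_ec_ex_{ie}X_e^2,\qquad X_e=x_{1e}+x_{2e},\qquad c_e\ge0.$$
With $t=x_{1e}/X_e$, edge $e$ contributes the Jacobian
$$2c_eX_e\begin{pmatrix}2+t&1+t\\2-t&3-t\end{pmatrix}.$$
The matrix is affine in $t$, so it suffices to test $t=0$ and $t=1$. The conditions on $r=w_2/w_1$ are $(1+2r)^2\le24r$ and $(2+r)^2\le24r$. Both hold on $[1/4,4]$.

The game therefore has radius $1/3$ on every network. Steps $\eta_i<2/(9\ell_i)$ are safe, although the curvature vanishes on unloaded edges.

## 6 Which Cones Occur?

A set $\mathcal C\subseteq\mathbb R^N_{++}$ has *bounded ratios* if every $w_i/w_j$ is bounded on it. "Closed" will mean closed in $\mathbb R^N_{++}$.

A *Schur map* is a function
$$\Phi(c_1,\dots,c_m)=\min_{v\in\mathcal A}\sum_kc_kv_k^2\qquad(c_k>0),$$
where $\mathcal A\subset\mathbb R^m$ is an affine subspace avoiding $0$. Examples are positive multiples, sums, parallel sums $(c_1^{-1}+c_2^{-1})^{-1}$, and effective conductances of networks. We apply $\Phi$ to weight vectors $w^1,\dots,w^m$ coordinatewise.

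**Theorem 6.1 (Characterization).** *Every weight cone is closed and stable under all Schur maps. Conversely, every nonempty closed set with bounded ratios that is stable under all Schur maps is the weight cone of a smooth game on $\mathbb R^N$ with one real variable per player.*

Call a cone $\mathcal C$ *doubly convex* if both $\mathcal C$ and $\mathcal C^{-1}=\{(1/w_i)_i:w\in\mathcal C\}$ are convex. This is the same as stability under sums and parallel sums, so every weight cone is doubly convex.

**Theorem 6.2 (Three players versus four).** *For $N\le3$, every nonempty closed doubly convex cone with bounded ratios is a weight cone. For every $N\ge4$ this is false.*

Thus, from four players on, there are valid deductions between certificates that no series–parallel combination can reproduce, even in the limit.

## 7 Future Work

Three questions remain open. The first is the best constant in (1) for a fixed $N$, since Proposition 3.3 lets $N\to\infty$. The second is whether the logarithm in Theorem 4.1(a) can be removed. The third is the converse in Theorem 6.1 for cones with unbounded ratios, where some players cannot influence others.

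## 8 Related Work

Cocoercivity is a standard assumption for learning in games [6, 7, 8]. The sufficient conditions known to us are a smooth convex potential, angle-boundedness or strong monotonicity combined with a Lipschitz bound [3, 9], and direct matrix tests for quadratic games [7, 8]. We know of no earlier result that derives it from non-uniqueness of Rosen's weights. Uniqueness of equilibria in routing games with polynomial costs is studied in [10].

For one matrix, certificates are called Lyapunov scaling factors. Hershkowitz and Schneider found the dimension of the analogous cone of non-diagonal factors [11], and studied uniqueness of diagonal ones [12]. Cohen and Lewkowicz [13] study cones closed under inversion in connection with the Lyapunov equation.

Several of our tools are borrowed.

- Lemma A.2 is the interpolation principle of Foiaş and Lions and of Donoghue [14, 15], stated for cones.
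- Theorem 4.1(a) uses Carleson's interpolation theorem [16].
- The separation argument for Theorem 6.1 follows Agler's method [17].
- Schur maps, and the gap between them and iterated laminations, are familiar in the theory of composites [18]. Our four-player example adapts the separately convex function $x_+y_+$ from that circle of ideas; see Tartar [19].

## 9 Conclusion

The width of the timescale band is a guarantee in its own right. It gives cocoercivity, private step sizes and interchangeable equilibria, and two monotonicity tests with distinct weight ratios are enough to certify it.

## References

1. V. Sharma. Small-Gain Nash: certified contraction to Nash equilibria in differentiable games. arXiv:2512.06791, 2025.
2. J. B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. *Econometrica* 33, 1965.
3. J.-B. Baillon and G. Haddad. Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones. *Israel J. Math.* 26, 1977.
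4. J. Nash. Non-cooperative games. *Ann. of Math.* 54, 1951.
5. D. Bertsekas and J. Tsitsiklis. *Parallel and Distributed Computation.* Prentice Hall, 1989.
6. T. Lin, Z. Zhou, P. Mertikopoulos and M. I. Jordan. Finite-time last-iterate convergence for multi-agent learning in games. arXiv:2002.09806, 2020.
7. N. Loizou, H. Berard, G. Gidel, I. Mitliagkas and S. Lacoste-Julien. Stochastic gradient descent-ascent and consensus optimization for smooth games. arXiv:2107.00052, 2021.
8. S. Chandak, R. Tamizholi and N. Bambos. Last-iterate guarantees for learning in co-coercive games. arXiv:2604.19065, 2026.
9. D. L. Zhu and P. Marcotte. Co-coercivity and its role in the convergence of iterative schemes for solving variational inequalities. *SIAM J. Optim.* 6, 1996.
10. E. Altman, T. Başar, T. Jiménez and N. Shimkin. Competitive routing in networks with polynomial costs. *IEEE Trans. Automat. Control* 47, 2002.
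11. D. Hershkowitz and H. Schneider. Semistability factors and semifactors. *Contemp. Math.* 47, 1985.
12. D. Hershkowitz and H. Schneider. On Lyapunov scaling factors of real symmetric matrices. *Linear Multilinear Algebra* 22, 1988.
13. N. Cohen and I. Lewkowicz. Convex invertible cones and the Lyapunov equation. *Linear Algebra Appl.* 250, 1997.
14. C. Foiaş and J.-L. Lions. Sur certains théorèmes d'interpolation. *Acta Sci. Math. (Szeged)* 22, 1961.
15. W. F. Donoghue. The interpolation of quadratic norms. *Acta Math.* 118, 1967.
16. J. B. Garnett. *Bounded Analytic Functions.* Academic Press, 1981.
17. J. Agler. On the representation of certain holomorphic functions defined on a polydisc. *Oper. Theory Adv. Appl.* 48, 1990.
18. G. W. Milton. *The Theory of Composites.* Cambridge University Press, 2002.
19. L. Tartar. Some remarks on separately convex functions. In *Microstructure and Phase Transition*, Springer, 1993.
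20. W. Cauer. The Poisson integral for functions with positive real part. *Bull. Amer. Math. Soc.* 38, 1932.
21. R. T. Rockafellar. *Convex Analysis.* Princeton University Press, 1970.

## Appendix A. Proofs

Write $\operatorname{sym}A=(A+A^\top)/2$, $\|u\|_S^2=\langle Su,u\rangle$ and $W=\operatorname{diag}(w_iI_{d_i})$. A *sign matrix* is $U=\operatorname{diag}(\pm I_{d_i})$.

### A.1 The main inequality

Put $\delta=2q/(1+q^2)$. Then $q+q^{-1}=2/\delta$, and the vertices of the box in Definition 2.1 are proportional to $(w_i(1\pm\delta))_i$.

**Lemma A.1.** *Let $A$ have a symmetric block-diagonal part $D$, and let $S=\operatorname{sym}A$. Suppose $\operatorname{sym}((I+\delta U)A)\succeq0$ for every sign matrix $U$. Then*
$$q^2D\preceq S\preceq q^{-2}D,\qquad|\langle Au,v\rangle|\le q^{-1}\|u\|_S\|v\|_D.\tag{4}$$

*Proof.* Averaging the hypothesis over $\pm U$ gives $S\succeq0$. Adding $\varepsilon I$ to $A$ preserves the hypothesis, so we may assume $S\succ0$.

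Fix $U$ and let $H=\operatorname{sym}(UA)$. The hypothesis for $\pm U$ says $-S\preceq\delta H\preceq S$. Hence $\|Hu\|_{S^{-1}}\le\delta^{-1}\|u\|_S$.

Expanding gives $HU+UH=S+USU$, so
$$\|u\|_S^2+\|Uu\|_S^2=2\langle Hu,Uu\rangle\le(q+q^{-1})\|u\|_S\|Uu\|_S.\tag{5}$$
Therefore $q\|u\|_S\le\|Uu\|_S\le q^{-1}\|u\|_S$. For uniformly random $U$ we have $\mathbb E[USU]=D$, and the first claim follows.

Now let $T=2H-SU$. By the equality in (5),
$$\begin{aligned}\|Tu\|_{S^{-1}}^2&=4\|Hu\|_{S^{-1}}^2-2\|u\|_S^2-\|Uu\|_S^2\\&\le\big((q+q^{-1})^2-2-q^2\big)\|u\|_S^2=q^{-2}\|u\|_S^2.\end{aligned}$$

With $K=A-S$ we have $UT=A-UKU$. The diagonal blocks of $K$ vanish, so $\mathbb E[UT]=A$. Thus
$$|\langle Au,v\rangle|\le\mathbb E|\langle Tu,Uv\rangle|\le q^{-1}\|u\|_S\,\mathbb E\|Uv\|_S\le q^{-1}\|u\|_S\|v\|_D.\qquad\square$$

*Proof of Theorem 3.1.* Let $u=x-y$ and $A=W\int_0^1J(y+tu)\,dt$. Then $A$ satisfies the hypothesis of Lemma A.1. Also $Au=W(F(x)-F(y))$, and $\|u\|_S^2$ is the left side of (1).

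The blocks of $D$ lie between $w_i\mu_iI$ and $w_i\ell_iI$. The first part of (4) gives (2). The second part, with $v_i=(F_i(x)-F_i(y))/\ell_i$, gives (1). $\square$

*Proof of Corollary 3.2.* Use the norm $\|u\|_*^2=\sum_iw_i\|u_i\|^2/\eta_i$, in which $\Pi_{\mathcal X}$ is firmly nonexpansive. For an equilibrium $x^*$, set
$$\theta=\max_i\frac{\eta_i\ell_i}{q^2}<2,\qquad p^k_i=\eta_i\big(F_i(x^k)-F_i(x^*)\big),\qquad g_k=\langle F(x^k)-F(x^*),x^k-x^*\rangle_w.$$
By (1), $\|p^k\|_*^2\le\theta g_k$. Hence
$$\|x^{k+1}-x^*\|_*^2\le\|x^k-x^*\|_*^2-(2-\theta)g_k-\|x^k-x^{k+1}-p^k\|_*^2.$$

It follows that $g_k\to0$, $p^k\to0$ and $x^k-x^{k+1}\to0$. The iterates are bounded, and every cluster point is a fixed point, hence an equilibrium. Taking $x^*$ to be a cluster point proves convergence.

For $\eta_i=q^2/\ell_i$ we have $\theta=1$, and (2) gives $g_k\ge(q^4/\kappa)\|x^k-x^*\|_*^2$. $\square$

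*Proof of Proposition 3.3.* Let $\gamma=q^{-2}-1$ and $F_i(x)=x_i+\gamma\bar x$ on $\mathbb R^N$, where a bar denotes the average over players. For $\theta$ in the box, Cauchy–Schwarz gives
$$\frac1N\langle Ju,u\rangle_\theta=\overline{\theta\big(u+\tfrac\gamma2\bar u\big)^2}-\frac{\gamma^2}4\bar u^2\,\bar\theta\ \ge\ \bar u^2\left(\frac{(1+\gamma/2)^2}{\overline{\theta^{-1}}}-\frac{\gamma^2}4\bar\theta\right).$$
This is nonnegative by Kantorovich's inequality:
$$\bar\theta\cdot\overline{\theta^{-1}}\le\Big(\frac{1+q^2}{1-q^2}\Big)^2=\Big(\frac{2+\gamma}{\gamma}\Big)^2.$$
So the game has radius $q$ at $\mathbf 1$.

Here $\ell_i=1+\gamma/N\to1$ and $J\mathbf 1=q^{-2}\mathbf 1$. This proves sharpness in (1) and in Corollary 3.2.

The matrix $J^{-1}$ has the same weight cone as $J$. Its diagonal entries tend to $1$, and it has the eigenvalue $q^2$. This proves sharpness in (2). $\square$

### A.2 Interchangeability

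*Proof of Theorem 3.4.* We apply (4) to $A=WJ(z)$ at each point $z$.

**Step 1: reduction to level sets.** Suppose $\langle F(y)-F(x),d\rangle_w=0$, where $d=y-x$. Then $\|d\|_S=0$ along $[x,y]$, so $Ad=0$ there, and $F$ is constant on the segment. In particular, level sets of $F$ are convex.

Any two equilibria satisfy this equation, so all equilibria share one value $F^*$. The equilibria are exactly the points of $F^{-1}(F^*)$ whose components minimize $\langle F_i^*,\cdot\rangle$ over $\mathcal X_i$. It suffices to prove that level sets are products.

**Step 2: a segment thickens to a rhombus.** Let $F(x)=F(y)$, $d=y-x$ and $c=q^4$. Let $U$ be a sign matrix with $Ud\ne\pm d$. Since $\|Ud\|_D=\|d\|_D$, (4) gives
$$\langle A(d\pm cUd),d\rangle\ge(q^2-cq^{-2})\|d\|_D^2=0.$$
Thus $\langle F,d\rangle_w$ is nondecreasing in both $s$ and $t$ on the rhombus
$$\{x+s(d+cUd)+t(d-cUd):0\le s,t\le\tfrac12\}\subseteq\mathcal X.$$
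It takes equal values at the opposite corners $x$ and $y$, so it is constant.

Its derivative in direction $d$ is $\|d\|_S^2$, which therefore vanishes. By (4), $\|Ud\|_S=0$ too, and $Ad=AUd=0$. So $F$ is constant on the rhombus.

**Step 3: the rhombus grows to a rectangle.** Split $d=d'+d''$ according to a coalition and its complement, with both parts nonzero. Let
$$Z=\{(s,t)\in[0,1]^2:F(x+sd'+td'')=F(x)\}.$$
This set is closed and convex and contains the diagonal. By Step 2, if $(s+h,t+k)$ and $(s-h,t-k)$ belong to $Z$ with $h,k>0$, then so does $(s+ch,t-ck)$.

The function $g(s)=\min\{t:(s,t)\in Z\}$ is convex and nonnegative with $g(0)=0$, hence nondecreasing. Suppose $g'(s)>0$ at a point of differentiability in $(0,1)$. Applying the last observation to the points $(s\pm h,g(s\pm h))$ gives
$$g(s+ch)\le g(s)-c\,g'(s)h+o(h),$$
which contradicts monotonicity of $g$.

Hence $g=0$ on $[0,1)$, and $(1,0)\in Z$. Components can therefore be exchanged freely within a level set. $\square$

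### A.3 Two certificates

The weight cone is doubly convex. Indeed, $WJ+J^\top W\succeq0$ is equivalent to $JW^{-1}+W^{-1}J^\top\succeq0$, which is linear in $W^{-1}$.

**Lemma A.2.** *Let $\mathcal C$ be a closed doubly convex cone containing $w^\pm$. Let $h$ be holomorphic with positive real part on $\operatorname{Re}z>0$, and real on the positive axis. Then $(w_ih(\rho_i))_i\in\mathcal C$.*

*Proof.* By the Herglotz–Cauer representation [20],
$$h(z)=az+\int_{[0,\infty)}\frac{z}{z^2+t}\,d\nu(t),\qquad a\ge0,\quad\nu\ge0.$$
The function $z$ produces $w^+$. The function $z/(z^2+t)$ produces $(1/w_i^-+t/w_i^+)^{-1}$, which lies in $\mathcal C$. Take nonnegative combinations and limits. $\square$

*Proof of Theorem 4.1(a).* We use Carleson's theorem in the following form [16, Theorem VII.1.1]. There is an absolute constant $C\ge2$ such that any data of modulus at most $1$ at the points $\rho_i$ are interpolated by a holomorphic $f$ on the right half-plane with
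$$\|f\|_\infty\le M:=C\,b^{-1}\log(e/b).$$

Interpolate arbitrary signs $\epsilon_i$, and replace $f$ by $\frac12(f(z)+\overline{f(\bar z)})$. Put $q=1/M$ and $h=(1+qf)/(1-qf)$. Then $h$ satisfies the hypotheses of Lemma A.2, and $h(\rho_i)=\big(\frac{1+q}{1-q}\big)^{\epsilon_i}$. So every vertex of the box lies in $\mathcal W$. This argument applies to any closed doubly convex cone. $\square$

*Proof of Theorem 4.1(b).* Let $B(z)=\prod_{i\ne j}\frac{z-\rho_i}{z+\rho_i}$, and apply Lemma A.2 to $(1\pm B)/(1\mp B)$. This shows that $w_j$ alone may be multiplied by $\big(\frac{1+b_j}{1-b_j}\big)^{\pm1}$.

Take $A$ and $u$ as in the proof of Theorem 3.1. Let $U$ be $+I$ on block $j$ and $-I$ elsewhere. Then
$$S\pm b_j\operatorname{sym}(UA)\succeq0.$$
As before, we may assume $S\succ0$. Write $u=(u_j,u')$, and choose coordinates in these two blocks so that both diagonal blocks of $S$ are identities. Let $s$ and $k$ be the upper right blocks of $S$ and $A-S$. The two matrix inequalities become
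$$\begin{pmatrix}(1\pm b_j)I&s\pm b_jk\\(s\pm b_jk)^\top&(1\mp b_j)I\end{pmatrix}\succeq0,$$
that is, $\|s\pm b_jk\|^2\le1-b_j^2$.

The parallelogram law gives $\|su'\|^2+b_j^2\|ku'\|^2\le(1-b_j^2)\|u'\|^2$. Hence
$$\|ku'\|^2\le(b_j^{-2}-1)\big(\|u'\|^2-\|su'\|^2\big).$$
We also have
$$(Au)_j=(u_j+su')+ku',\qquad\|u\|_S^2=\|u_j+su'\|^2+\|u'\|^2-\|su'\|^2.$$
Cauchy–Schwarz now yields $\|(Au)_j\|\le b_j^{-1}\|u\|_S$.

In the original coordinates, this says $|\langle Au,v\rangle|\le b_j^{-1}\|u\|_S\|v\|_D$ for $v$ supported on block $j$. Taking $v_j=F_j(x)-F_j(y)$ proves (3).

For equality, rescale strategies and costs so that $w=\mathbf 1$. Put $\epsilon_j=-1$ and $\epsilon_i=1$ for $i\ne j$. Consider scalar players with $F(x)=Jx$, where
$$J_{ik}=\epsilon_i\,\frac{2\sqrt{\rho_i\rho_k}}{\epsilon_i\rho_i+\epsilon_k\rho_k}.$$
The diagonal entries equal $1$, and
$$\rho_iJ_{ik}+\rho_kJ_{ki}=2\sqrt{\rho_i\rho_k},\qquad\frac{J_{ik}}{\rho_i}+\frac{J_{ki}}{\rho_k}=\frac{2\epsilon_i\epsilon_k}{\sqrt{\rho_i\rho_k}}.$$
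Both matrices are positive semidefinite of rank one, so $w^\pm\in\mathcal W$.

Listing player $j$ first, $J=\begin{pmatrix}1&p^\top\\-p&G\end{pmatrix}$, where $G$ is a positive definite Cauchy matrix. Cauchy's determinant formula gives
$$\max_{u\neq0}\frac{(Ju)_j^2}{\langle Ju,u\rangle}=1+p^\top G^{-1}p=\frac{\det J}{\det G}=b_j^{-2}.$$
Comparison with (1) shows that any band radius of this game at $w$ is at most $b_j$. $\square$

*Proof of Theorem 4.1(c).* Suppose $\rho_i=\rho_j$ with $i\ne j$. Take $f_i=w_jx_ix_j$, $f_j=-w_ix_ix_j$, and all other costs zero. Both $w^\pm$ are certificates. On $(x_i,x_j)$, gradient play is linear with eigenvalues $1\pm\sqrt{-\eta_i\eta_jw_iw_j}$, which lie outside the unit circle. $\square$

*Proof of Corollary 4.2.* Necessity is clear. For sufficiency, choose finitely many certificates on which no ratio is constant, and let $w^\pm$ be positive combinations of them. Each $w_i^+w_j^--w_j^+w_i^-$ is a nonzero polynomial in the coefficients. Generic coefficients therefore give $b>0$. $\square$

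### A.4 The characterization

*Proof of Theorem 6.1.*

**Stability.** Let $w^1,\dots,w^m\in\mathcal W$ and $w_i^0=\Phi(w_i^1,\dots,w_i^m)$, with minimizer $v_i=(v_{ik})_k\in\mathcal A$. Each $v_j-v_i$ is a direction in $\mathcal A$, so optimality gives
$$\sum_kw_i^kv_{ik}v_{jk}=w_i^0\qquad\text{for all }i,j.\tag{6}$$
Given $u$, put $u^k=(v_{ik}u_i)_i$. Then
$$\langle Ju,u\rangle_{w^0}=\sum_k\langle Ju^k,u^k\rangle_{w^k}\ge0,$$
so $w^0\in\mathcal W$.

**Separation.** Let $\mathcal C$ be as in the converse. Let $\mathcal K$ be the convex cone generated by the $N\times N$ matrices $(w_iv_iv_j)_{ij}$, with $w\in\mathcal C$ and $v\in\mathbb R^N$. After normalizing $w$ and $v$, these generators form a compact set on which the trace is positive. So $\mathcal K$ is closed.

Let $w^0\in\mathbb R^N_{++}$, and suppose the matrix with constant rows $w_i^0$ belongs to $\mathcal K$. Then (6) holds for some $w^k\in\mathcal C$ and some vectors $v_1,\dots,v_N\in\mathbb R^m$. Let $\mathcal A$ be their affine hull. We have
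$$\sum_kw_i^kv_{ik}a_k=w_i^0\qquad\text{for every }a\in\mathcal A.$$
Thus $0\notin\mathcal A$, and $v_i$ minimizes $\sum_kw_i^ka_k^2$ over $\mathcal A$ with value $w_i^0$. Stability gives $w^0\in\mathcal C$.

Let $\mathcal J$ be the convex cone of $N\times N$ matrices for which every $w\in\mathcal C$ is a certificate. By separation from $\mathcal K$, each $w^0\notin\mathcal C$ satisfies $\langle J\mathbf 1,\mathbf 1\rangle_{w^0}<0$ for some $J\in\mathcal J$.

Bounded ratios put $I$ in the interior of $\mathcal J$. Adding a small multiple of $I$, we may take $J$ in the interior too. Each such $J$ excludes an open set of weights, so a sequence $J_1,J_2,\dots$ excludes every $w^0\notin\mathcal C$.

**Realization.** Choose a smooth path $P(t)$ that equals $I$ for $t\le0$, moves along the segments joining $I,J_1,J_2,\dots$, and rests at each $J_n$ for an interval of time. Make it so slow that $\|P'(t)\|$ is less than the distance from $P(t)$ to the complement of $\mathcal J$.

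Set $F(x)=P(\log|x|)\,x$. Its Jacobian $P+P'xx^\top/|x|^2$ lies in $\mathcal J$ everywhere and takes every value $J_n$. Hence $\mathcal W=\mathcal C$. The costs are $f_i(x)=\int_0^{x_i}F_i(s,x_{-i})\,ds$. $\square$

### A.5 Three players versus four

*Proof of Theorem 6.2 for $N\le3$.* A Schur map is nondecreasing, homogeneous and superadditive. It therefore preserves every set of the form
$$\Big\{w:\ w_j\ge\sum_{i\ne j}a_iw_i\Big\},\qquad a_i\ge0.\tag{7}$$
The function $c\mapsto1/\Phi(1/c)$ is again a Schur map. By Cauchy–Schwarz, it corresponds to the affine space $\{p:\langle p,v\rangle=1\text{ for all }v\in\mathcal A\}$. So Schur maps also preserve the reciprocals of the sets (7).

By Theorem 6.1, it suffices to write $\mathcal C$ as an intersection of sets of these two types. This is immediate for $N=2$.

Let $N=3$. If $\mathcal C$ has empty interior, it is a point or a segment modulo scaling. By the proof of Theorem 4.1(a), some ratio $w_i/w_j$ is then constant on it. So $\mathcal C$ is cut out by inequalities $w_i\ge aw_j$.

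Otherwise, $\mathcal C$ is the intersection of its supporting half-spaces at smooth boundary points [21, Theorem 18.8]. Rescale so that such a point is $\mathbf 1$. The inward normal has coordinate sum zero. If it has exactly one positive entry, the half-space has type (7).

If it has two positive entries, then after relabeling the half-space is $w_3\le\theta w_1+(1-\theta)w_2$, with $0<\theta<1$. The convex cone $\mathcal C^{-1}$ is also smooth at $\mathbf 1$, with the opposite normal. Hence every $w\in\mathcal C$ satisfies
$$w_3^{-1}\ge\theta w_1^{-1}+(1-\theta)w_2^{-1}.$$
This defines the reciprocal of a set (7). It lies inside the original half-space, because the harmonic mean is at most the arithmetic mean. $\square$

*Proof of Theorem 6.2 for $N\ge4$.* Let $c=3^{-6}$ and
$$\phi(x,y)=(1+c\varepsilon)(x^2+y^2)+\varepsilon\,x_+^3y_+^3.$$
On $[-3,3]^2$, the Hessian of $\phi+x^2-y^2$ has diagonal entries at least $4$ and $2c\varepsilon$, and off-diagonal entry $O(\varepsilon)$. Fix $\varepsilon>0$ so small that it is positive definite there.

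For small $\tau>0$, parametrize the rays of $\mathbb R^4_{++}$ by
$$w\propto\big(e^{\tau x+\tau^2z/2},\ e^{-\tau x+\tau^2z/2},\ e^{\tau y},\ e^{-\tau y}\big),$$
and define
$$\mathcal C_\tau=\{|x|\le2,\ |y|\le2,\ z\ge\phi(x,y)\}.$$

**Double convexity.** On the section $w_3+w_4=1$, use the affine coordinates
$$X=\frac{w_1-w_2}\tau,\qquad Y=\frac{w_3-w_4}\tau,\qquad Z=\frac{2(w_1+w_2-1)}{\tau^2}.$$
As $\tau\to0$, these converge to $(x,\,y,\,z+x^2-y^2)$ in $C^2$ on compact sets. For small $\tau$, near each point of the surface $z=\phi$, the constraint $z\ge\phi$ therefore describes the epigraph of a function of $(X,Y)$ with positive definite Hessian.

The remaining constraints are linear in $w$. The section is thus closed, connected and locally convex, so it is convex by the Tietze–Nakajima theorem.

The map $w\mapsto(1/w_4,1/w_3,1/w_2,1/w_1)$ exchanges $x$ and $y$ and fixes $z$. It preserves $\mathcal C_\tau$ because $\phi$ is symmetric. Hence $\mathcal C_\tau^{-1}$ is convex as well.

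**Failure of stability.** Let $(x,y)$ take the values $(1,0)$, $(0,1)$, $(-1,-1)$ with probabilities $\frac49,\frac49,\frac19$, and put $z=\phi(x,y)$. This gives three points of $\mathcal C_\tau$. The variables $x$ and $y$ are uncorrelated, and each has mean $\frac13$ and variance $\frac49$.

Consider the three-variable Schur map
$$\Phi(a)=\min_{s\in\mathbb R}\mathbb E\big[a\,(1+s(x-\tfrac13))^2\big]=\mathbb Ea-\frac{\big(\mathbb E[a(x-\frac13)]\big)^2}{\mathbb E[a(x-\frac13)^2]}.$$
For $t=O(\tau)$, Taylor expansion gives
$$\log\Phi(e^t)=\mathbb Et+\tfrac12\operatorname{Var}t-\frac{\operatorname{Cov}(t,x)^2}{\operatorname{Var}x}+O(\tau^3).$$
Apply this to the four coordinates. The image of the three points has
$$x^0,\,y^0=\tfrac13+O(\tau^2),\qquad z^0=\mathbb Ez-\tfrac89+O(\tau).$$
Since $\mathbb Ez=\frac{10}9(1+c\varepsilon)$ and $\phi(\frac13,\frac13)=\frac29(1+c\varepsilon)+c\varepsilon$,
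$$z^0-\phi(x^0,y^0)=-\frac{c\varepsilon}{9}+O(\tau)<0$$
for small $\tau$. The image lies outside $\mathcal C_\tau$.

Finally, intersect $\mathcal C_\tau$ with $\{w_i\le2w_j\text{ for all }i,j\}$. For small $\tau$ this retains the three points. If $N>4$, append coordinates $w_5=\dots=w_N=w_4$. The result is a nonempty closed doubly convex cone with bounded ratios that is not stable under $\Phi$. By Theorem 6.1, it is not a weight cone. $\square$
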